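# Planar Formation Control on Arbitrary Graphs: The Generic Morse Property and an Index Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global results in distance-based formation control often assume that the potential is an equivariant Morse function. This holds generically on triangulated Laman graphs, and the case of a general rigid graph has been left open. We settle it in the plane. We allow any connected graph and any $C^1$ interaction laws that vanish at the target distance and have negative derivative with respect to it, and we consider configurations in which adjacent agents are distinct. All critical orbits are nondegenerate for almost all target distances if and only if merging non-adjacent agents never yields a graph with more than two internal degrees of freedom per agent removed. Otherwise an open set of target distances, not necessarily realizable, produces a continuum of critical orbits. On a Laman graph with seven vertices this happens for realizable distances. For almost all target distances we prove two further results. The Morse-Bott index formula of Chen, Belabbas and Başar extends to every graph, at each planar equilibrium that is stable or has no coinciding agents. In any dimension, every stable orbit of a rigid graph is nondegenerate.

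## I. Introduction

A distance-based formation descends a potential that measures how far the edges of a graph are from prescribed lengths. This potential has critical points other than the target configurations, and the global dynamics depend on what they look like. The usual hypothesis is that the potential is an *equivariant Morse function*: up to rigid motions it has finitely many critical points, all nondegenerate. Morse-theoretic counts of equilibria [5], [6] rely on this property. It is also assumed in the theorem of Chen, Belabbas and Başar [1], [2] that, on a triangulated Laman graph, almost every trajectory reaches a target.

The hypothesis was verified for generic laws on triangulated Laman graphs in [3], and for generic distances on the line and the circle in [4]. The case of an arbitrary rigid graph is left open in [2, Remark 1], and [4] poses the question for agents in more than one dimension. The standard transversality argument does not apply. A change of the target distances only creates forces orthogonal to the infinitesimal motions of the framework, and the undesired equilibria of a minimally rigid graph are all infinitesimally flexible.

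This paper gives a complete answer in the plane, in the form of a combinatorial condition on the graph. Rigidity is necessary for it but not sufficient. The proof extends the independent partition and the index formula of [1] to arbitrary graphs. We also show that, on a rigid graph in any dimension, the generic failure of the Morse property is confined to saddles.

The model is as follows. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices and $M$ edges. Agent $i$ has position $x_i\in\mathbb R^D$, and an edge $e=ij$ has length $d_e=\|x_i-x_j\|$ and target distance $\bar d_e>0$. The agents obey

$$\dot x_i=\sum_{j:\,ij\in E}u_{ij}(d_{ij},\bar d_{ij})\,(x_j-x_i) \tag{1}$$

on the set $P_G$ of configurations $p=(x_i)_{i\in V}$ with all $d_e>0$. This is the gradient flow of

$$\Phi(p)=\sum_{e\in E}\int_1^{d_e}t\,u_e(t,\bar d_e)\,dt .$$

Local stability of (1) is treated in [7], and equilibria of small spring networks are computed in [8]. Closest in form to our criterion is the work of Hollering, Mazzucchelli, Parisi and Sturmfels [9]. They compute the dimension of complex varieties of incident lines in terms of contractions and rigidity, and $K_{2,5}$ is an exceptional graph there too. We do not use their results. We do borrow several tools: stress kernels as used in [10], projective invariance and averaging of frameworks (see [11]), the Kneser theorem for products of linear spaces [12], and the geometric matroid theory of Lovász and Yemini [13], [14].

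Section II describes the equilibria at generic target distances. Section III states and proves the main results, and Section IV concludes. Two lemmas are proved in the Appendix.

## II. Preliminary Results

### A. The control laws and the system convergence

We always assume the following condition.

- **C0.** Each $u_e$ is $C^1$ on $\mathbb R_+\times\mathbb R_+$, with $u_e(d,d)=0$ and $\partial u_e/\partial\bar d<0$.

Thus $u_e$ has the sign of $d-\bar d$, and $\partial u_e/\partial d>0$ at $d=\bar d$. For finiteness and convergence we add the two conditions of [1].

- **C1.** $\partial(d\,u_e)/\partial d>0$.
- **C2.** $\int_d^1 t\,u_e(t,\bar d)\,dt\to-\infty$ as $d\to0$.

The law $1-\bar d^2/d^2$ of [1] satisfies all three conditions. The law $d^2-\bar d^2$ of [7] satisfies C0.

**Lemma 1.** *Under C1 and C2, every forward trajectory stays in a compact subset of $P_G$, and the equilibria with centroid $0$ form a compact set.*

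*Proof.* The centroid is conserved, and each term of $\Phi$ tends to $+\infty$ as $d_e\to0$ or $d_e\to\infty$. This proves the first claim.

At an equilibrium, take a hyperplane with unit normal $a$ that contains no agent. Summing (1) over one side gives $\sum u_{ij}\,|\langle a,x_i-x_j\rangle|=0$, where the sum is over the edges that cross the hyperplane. Hence consecutive values of $\langle a,x_i\rangle$ differ by at most $\max\bar d_e$. So the lengths $d_e$ and the forces $d_eu_e$ are bounded above. Cutting an edge $e$ orthogonally then bounds $d_eu_e$ below. By C1 and C2, $d\,u_e\to-\infty$ as $d\to0$, so $d_e$ is bounded away from $0$. ∎

### B. The potential function and its stresses

Orient the edges, and for $f\in\mathbb R^V$ let $\partial f\in\mathbb R^E$ be the vector of differences along them. Products of vectors are taken entrywise, and $ST$ is the span of the products of vectors from two subspaces $S$ and $T$.

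Put $\ell_e(p)=d_e^2/2$. The Jacobian $R=R(p)$ of $\ell$ is the rigidity matrix. Its maximal rank over all $p$ is denoted $r_D(G)$. The graph is *rigid* in $\mathbb R^D$ if $r_D(G)=DN-\binom{D+1}2$, where $N>D$.

For $\omega\in\mathbb R^E$ define the symmetric matrix $\Omega=\Omega(\omega)$ by $f^\top\Omega g=\langle\omega,\partial f\,\partial g\rangle$. It acts on configurations one coordinate at a time. For $A\subset E$, let $\Omega_A=\Omega(1_A\omega)$.

With $\omega_e=u_e(d_e,\bar d_e)$, the gradient and Hessian of $\Phi$ are

$$\nabla\Phi=R^\top\omega=\Omega p,\qquad H_p=\Omega+R^\top\Gamma R,$$

where $\Gamma$ is diagonal with entries $\partial\omega_e/\partial\ell_e$. We write $n_+,n_-,n_0$ for the numbers of positive, negative and zero eigenvalues. An equilibrium is *stable* if $n_-(H_p)=0$. Its orbit under rigid motions is *nondegenerate* if $n_0(H_p)$ equals the dimension of the orbit, which is $3$ in the plane.

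The following objects do not depend on the laws:

$$Z=\{(p,\omega)\in P_G\times\mathbb R^E:\Omega p=0\},\qquad \lambda(p,\omega)=(\ell(p),\omega),$$

$$K=\ker\Omega\subset\mathbb R^V,\qquad Q=(\partial K)(\partial K)\subset\mathbb R^E,$$

$$\mathcal T=\{(\dot p,\dot\omega):\Omega\dot p+R^\top\dot\omega=0\},\qquad \mathcal N=\{v\in K^D:Rv=0\}.$$

The linear map that defines $\mathcal T$ has cokernel $\mathcal N$, so $\dim\mathcal T=M+\dim\mathcal N$. Also $\omega\perp Q$, and $RK^D\subset Q$ at every point of $Z$.

Call two vertices equivalent if every $f\in K$ takes the same value on them, and let $\pi(\omega)$ be the resulting partition of $V$. By semialgebraic stratification [16], we may partition $\mathbb R^E$ into finitely many semialgebraic analytic manifolds $W$, on each of which the following data are constant:

- the dimension of $K$;
- the partition $\pi$;
- the family of sets $A\subset E$ with $1_AQ\subset Q$.

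Differentiating $\Omega f=0$ along $W$ and pairing with $g\in K$ gives $T_\omega W\subset Q^\perp$. A pair $(p,\omega)\in Z$, with $\omega\in W$, is called *regular* if

$$T_\omega W=Q^\perp\quad\text{and}\quad RK^D=Q. \tag{2}$$

Equivalently, $\dim W+\dim RK^D\ge M$.

**Lemma 2.** *The pairs that are not regular have an image under $\lambda$ of dimension less than $M$. Near a regular pair, $Z$ coincides with $Z_W=\{(p,\omega)\in Z:\omega\in W\}$. There it is a manifold of regular pairs, with tangent space $\mathcal T$, on which $\lambda$ has rank $M$.*

*Proof.* The set $Z_W$ is open in a vector bundle over $W$ with fiber $K^D$. A tangent vector to it has $\dot\omega\in T_\omega W$, and if $\dot\omega=0$ then $\dot p\in K^D$. So the rank of $\lambda$ on $Z_W$ is at most $\dim W+\dim RK^D$. Stratifying the semialgebraic set of non-regular pairs proves the first claim.

At a regular pair,

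$$\dim Z_W=M-\dim Q+D\dim K=M+\dim\mathcal N=\dim\mathcal T .$$

By the implicit function theorem, $Z$ is locally contained in a manifold of dimension $\dim\mathcal T$. Hence $Z=Z_W$ locally. Regularity is an open condition in $Z_W$, and the kernel of $d\lambda$ on $\mathcal T$ is $\mathcal N\times0$. ∎

By C0, the equations $\omega_e=u_e(d_e,\bar d_e)$ define a $C^1$ map $\bar d=\tau(\ell,\omega)$ on an open set. The equilibria with targets $\bar d$ correspond to the pairs in $Z$ with $\tau\circ\lambda=\bar d$.

By Lemma 2, the regular pairs are covered by countably many open sets, each of which $\lambda$ submerses onto an $M$-dimensional analytic manifold $\Lambda$. We call $\bar d$ *generic* if it does not come from a non-regular pair and is a regular value of every $\tau|_\Lambda$. Almost every $\bar d$ is generic, by Lemma 2 and by Sard's theorem for $C^1$ maps between manifolds of equal dimension.

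**Proposition 3.** *Let $\bar d$ be generic and let $p$ be an equilibrium. Then $(p,\omega)$ is regular, $\ker H_p=\mathcal N$, and the equilibria near $p$ form a manifold with tangent space $\mathcal N$.*

*Proof.* Clearly $\mathcal N\subset\ker H_p$. If $H_pv=0$, then $(v,\Gamma Rv)\in\mathcal T$. So $(Rv,\Gamma Rv)$ is tangent to $\Lambda$, and it is annihilated by $d\tau$. Therefore $Rv=0$, and then $\Omega v=0$.

Since $\tau|_\Lambda$ is locally injective, the equilibria near $p$ are the $p'\in K^D$ with $\ell(p')=\ell(p)$. By (2), the map $\ell:K^D\to Q$ is a submersion at $p$. ∎

Thus $\Phi$ is generically a Morse-Bott function, and it remains to compute $\dim\mathcal N$.

## III. Quotient Graphs, Independent Partitions and the Morse-Bott Index Formula

### A. Quotient graphs

The number of internal degrees of freedom of a graph $G'$ in the plane is

$$\varphi(G')=2|V(G')|-3-r_2(G').$$

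A partition $\pi$ of $V$ is *proper* if no class contains two adjacent vertices. Let $G/\pi$ be the graph obtained by merging each class into one vertex, and let $\kappa(\pi)=N-|\pi|$ be the number of vertices lost. Define

$$\mu(G)=\max_{\pi\text{ proper}}\big(\varphi(G/\pi)-2\kappa(\pi)\big).$$

The partition into singletons shows that $\mu(G)\ge\varphi(G)\ge0$. Our main result is the following.

**Theorem 4.** *Let $D=2$, let $G$ be connected, and assume C0.*

1. *For almost all $\bar d\in\mathbb R_+^E$, every equilibrium satisfies $n_0(H_p)\le3+\mu(G)$.*
2. *For all $\bar d$ in a nonempty open subset of $\mathbb R^E_+$, the equilibria contain a manifold of dimension $3+\mu(G)$.*

*Hence all critical orbits are nondegenerate for almost all $\bar d$ if and only if*

$$\varphi(G/\pi)\le2\kappa(\pi)\quad\text{for every proper partition }\pi. \tag{3}$$

*Under C1 and C2, condition (3) holds if and only if $\Phi$ is an equivariant Morse function for almost all $\bar d$.*

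Suppose $G$ has a spanning triangulated Laman subgraph, as a complete graph does. Each $G/\pi$ then has a spanning subgraph built by repeatedly joining a new vertex to two adjacent ones. So every $G/\pi$ is rigid, and (3) holds. The next example shows that (3) can fail on a Laman graph.

**Example.** Join each of the vertices $1,\dots,5$ to two vertices $a$ and $b$, and add the edge $12$. This is a Laman graph. Merging $a$ and $b$ leaves a triangle with three pendant edges. So $\varphi(G/\pi)=3$ while $\kappa=1$, and (3) fails.

The failure occurs at realizable distances. Use one law $u$ on all edges, either a law satisfying C1 or $d^2-\bar d^2$. Take the targets from the infinitesimally rigid configuration

$$a=(-1,0),\quad b=(1,0),\quad 1=(0,1),\quad 2=(0,-1),\quad 3=4=5=(1,1).$$

All nearby targets are realizable. For any of them, place the agents at $x_a=x_b=0$ and $x_j=\rho_j\nu_j$, where $\nu_j$ is a unit vector and $\rho_j$ is the unique solution of $u(\rho_j,\bar d_{aj})+u(\rho_j,\bar d_{bj})=0$. Fix $\nu_1$ and $\nu_2$ so that $d_{12}=\bar d_{12}$. This configuration is an equilibrium exactly when

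$$\sum_{j=1}^5\sigma_j\nu_j=0,\qquad \sigma_j=\rho_j\,u(\rho_j,\bar d_{aj}).$$

At the original targets, $\sigma_1=\sigma_2=0$ and $\sigma_3=\sigma_4=\sigma_5\ne0$. The solutions $(\nu_3,\nu_4,\nu_5)$ then form two circles, on which the equation has full rank. So a curve of noncongruent equilibria persists under all small changes of the targets, and under $C^1$-small changes of the individual laws.

We next describe individual equilibria. Call $A\subset E$ *balanced* at an equilibrium $p$ if $\Omega_Ap=0$, that is, if the subsystem induced by $A$ is in equilibrium by itself.

**Theorem 5.** *Let $D=2$, let $G$ be connected, and assume C0. For almost all $\bar d$, the following holds at every equilibrium $p$ that is stable or has no coinciding agents. The minimal nonempty balanced sets partition $E$ into connected subgraphs $G_1,\dots,G_m$. The restriction $p_s$ of $p$ to $G_s$ is a nondegenerate equilibrium of the induced subsystem, and*

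$$n_\pm(H_p)=\sum_{s=1}^m n_\pm(H_{p_s}),\qquad n_0(H_p)=2N-\sum_{s=1}^m\big(2|V(G_s)|-3\big). \tag{4}$$

The aligned pieces of a triangulated Laman graph used in [1] are balanced, so for almost all $\bar d$ formula (4) contains the index formula of that paper. Our last theorem holds in every dimension.

**Theorem 6.** *Let $D\ge1$, let $G$ be connected, and assume C0. For almost all $\bar d$ the following hold.*

1. *Every stable equilibrium satisfies $n_0(H_p)\le DN-r_D(G)$.*
2. *If $G$ is rigid in $\mathbb R^D$, every stable orbit is nondegenerate.*
3. *If in addition C1 and C2 hold, there are finitely many stable orbits, and almost every trajectory converges exponentially fast to a point of one of them.*

For a minimally rigid graph, the realizable targets have nonempty interior, so these theorems apply to almost all of them. Realizable targets on graphs with redundant edges are treated in Section III-F.

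### B. Independent partition

In this subsection $D=2$, the pair $(p,\omega)$ is regular, and $x,y\in K$ are the two coordinate functions of $p$. The partition $\pi=\pi(\omega)$ is proper because $p\in P_G$. Write $\kappa=\kappa(\pi)$, and let $F\subset\mathbb R^V$ be the space of functions that are constant on its classes. Then $K\subset F$ and $\dim F^\perp=\kappa$.

The sets $A$ with $1_AQ\subset Q$ are closed under intersections and complements. The minimal nonempty ones, $E_1,\dots,E_m$, therefore partition $E$. We call this the *independent partition*. We write:

- $\Omega_s=\Omega_{E_s}$;
- $L_s$ for the restriction of $\partial K$ to $E_s$, and $\delta_s=\dim L_s$;
- $Q_s=L_sL_s$, so that $Q=\bigoplus_s Q_s$ and $\omega\perp Q_s$;
- $N_s$ for the number of classes of $\pi$ met by $E_s$.

**Proposition 7.**

1. *$\Omega_sK\subset F^\perp$, and $E_s$ is connected in $G/\pi$.*
2. *$\dim\mathcal N=2N-4\kappa-\sum_s(2N_s-3)$.*
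3. *If $\kappa>0$, there is a $v$ with $Rv=0$, $v^\top\Omega v=0$ and $\Omega v\neq0$.*

The proof uses the following case of the theorem of Mirandola and Zémor [12]. A proof over $\mathbb R$ is in the Appendix.

**Lemma 8.** *Let $S,T\subset\mathbb R^A$ be subspaces, each containing a vector with no zero entry. Suppose that $1_{A'}ST\subset ST$ only for $A'=\emptyset$ and $A'=A$. Then $\dim ST\ge\dim S+\dim T-1$.*

*Proof of Proposition 7.*

**Step 1.** We claim that

$$\dim Q_s=2\delta_s-1,\qquad\text{and}\qquad g\in\mathbb R^{E_s},\ gL_s\subset Q_s\ \Longrightarrow\ g\in L_s. \tag{5}$$

By (2), the map $L_s\times L_s\to Q_s$ given by $(\alpha,\beta)\mapsto\alpha\,\partial x+\beta\,\partial y$ is onto. It annihilates $(\partial y,-\partial x)\ne0$, so $\dim Q_s\le2\delta_s-1$.

Since $p\in P_G$, the space $L_s$ contains a vector with no zero entry. Apply Lemma 8 to $S=L_s+\mathbb Rg$ and $T=L_s$, whose product is $Q_s$. It gives $\dim Q_s\ge\dim S+\delta_s-1$. Both claims in (5) follow.

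**Step 2.** We show that $\Omega_sK\subset F^\perp$. Take $f\in K$, and for small $t$ put $c=1+tf$ and $\omega^t_{ij}=\omega_{ij}c_ic_j$. For $g\in K$,

$$\big(\Omega(\omega^t)(g/c)\big)_i=\sum_j\omega_{ij}(c_jg_i-c_ig_j)=c_i(\Omega g)_i-g_i(\Omega c)_i=0 .$$

So $(p/c,\omega^t)$ is a curve in $Z$ through $(p,\omega)$, and $\omega^t\in W$ by Lemma 2. The independent partition is constant on $W$, and $1/c\in\ker\Omega(\omega^t)$. Therefore

$$0=\sum_{e\in E_s}\omega^t_e\,\big(\partial(1/c)\big)_e^2=-t\sum_{i\in V}\frac{(\Omega_sf)_i}{1+tf_i}.$$

The functions $t\mapsto1/(1+ta)$, for distinct $a$, are linearly independent. So $\Omega_sf$ sums to zero over each level set of $f$. For $f$ in a dense subset of $K$, these level sets are the classes of $\pi$. This proves the claim.

**Step 3.** We determine the kernel of $\Omega_s$ as a quadratic form on $F$. Consider smooth curves $\omega^t\in W$ and $f^t\in\ker\Omega(\omega^t)$ that start at $\omega$ and $f\in K$. By (2), every $\dot\omega\in Q^\perp$ occurs as an initial velocity. Since $\pi$ is constant on $W$, we have $\dot f\in F$. Step 2 holds along these curves, and differentiating it gives

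$$g^\top\Omega(1_{E_s}\dot\omega)f+g^\top\Omega_s\dot f=0\qquad\text{for all }g\in F. \tag{6}$$

Suppose $g\in F$ and $\Omega_sg\in F^\perp$. The second term of (6) then vanishes, so $1_{E_s}\partial g\,\partial f\in Q$ for all $f\in K$. By (5), $\partial g|_{E_s}\in L_s$. The converse follows from Step 2. So the kernel of the form $\Omega_s$ on $F$ is

$$K_s=\{g\in F:\partial g|_{E_s}\in L_s\}.$$

Let $A$ be a connected component of $E_s$ in $G/\pi$. Step 2 gives $\Omega_AK\subset F^\perp$ along the same curves, so (6) holds with $A$ in place of $E_s$. Taking $g\in K$ yields $1_AQ\subset Q$, hence $A=E_s$. This completes part 1. It also shows that $K_s$ has codimension $N_s-1-\delta_s$ in $F$.

**Step 4.** Let $U\subset F$ be the span of all the velocities $\dot f$, and let $K'=\bigcap_sK_s$. We show that

$$U=F,\qquad \Omega K'=F^\perp. \tag{7}$$

Constant curves $\omega^t$ give $K\subset U$. So any $\alpha\perp U$ has the form $\alpha=\Omega h$. From $\Omega\dot f=-\Omega(\dot\omega)f$ we get $h^\top\Omega(\dot\omega)f=0$ for all $\dot\omega\in Q^\perp$ and $f\in K$. Thus $\partial h\,\partial K\subset Q$, and (5) gives

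$$\partial h|_{E_s}\in L_s\quad\text{for every }s. \tag{8}$$

By Step 2, $\Omega_sh\in F^\perp$ for every $s$, so $\alpha\in F^\perp$. Hence $U=F$. It follows that every $\alpha\in F^\perp$ equals $\Omega h$ for some $h$ satisfying (8).

If $h$ and $h'$ both satisfy (8), then $h^\top\Omega h'=0$, because $\omega\perp Q_s$. So $h$ is orthogonal to $F^\perp$, which means $h\in F$ and hence $h\in K'$. Conversely, $\Omega K'\subset F^\perp$ by Step 3. This proves (7). In particular, $\dim K'=\dim K+\kappa$.

**Step 5.** We show that the ranges of the forms $\Omega_s$ on $F$ are linearly independent. Suppose $g_s\in F$ and $\sum_s\Omega_sg_s\in F^\perp$.

The space $Q^\perp$ splits along the partition. So $U$ is spanned by velocities $\dot f$ for which $\dot\omega$ is supported in a single part $E_t$. For such a velocity, (6) gives $\dot f^\top\Omega_sg_s=0$ for all $s\ne t$. The assumed relation then gives the same for $s=t$. Since $U=F$, each $\Omega_sg_s$ lies in $F^\perp$, as claimed.

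The codimensions of the spaces $K_s$ in $F$ therefore add up. With Step 4, this gives

$$\dim K=N-2\kappa-\sum_s(N_s-1-\delta_s).$$

Substituting this and (5) into $\dim\mathcal N=2\dim K-\dim Q$ proves part 2.

**Step 6.** Let $\kappa>0$. By (7), there is $h\in K'$ with $0\ne\Omega h\in F^\perp$. The velocity $(h,0)$ satisfies $R(h,0)=\partial x\,\partial h\in Q$. By (2), $R(h,0)=Rw$ for some $w\in K^2$. Put $v=(h,0)-w$. Then $Rv=0$ and $\Omega v=(\Omega h,0)\ne0$, while $v^\top\Omega v=h^\top\Omega h=0$. ∎

### C. The Morse-Bott index formula

*Proof of Theorem 5.* We discard one more null set of targets. For each $A\subset E$, stratify the semialgebraic set $Z_A=\{(p,\omega)\in Z:\Omega_Ap=0\}$. The points at which $\lambda$ has rank less than $M$ on their stratum have an image of dimension less than $M$. We exclude the targets that arise from them.

Let $\bar d$ be any other generic target, and let $p$ be an equilibrium as in the theorem. If $\kappa>0$, then two agents coincide. Moreover, the vector $v$ of Proposition 7 then has $v^\top H_pv=0$ and $H_pv\ne0$, so $p$ is not stable. Hence $\kappa=0$. By part 1 of Proposition 7, the sets $E_s$ are connected and balanced. Let $G_s$ be the corresponding subgraphs.

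Let $T_s$ be the three-dimensional space of infinitesimal rigid motions of $p_s$, and consider the restriction map

$$\iota:\mathbb R^{2N}\to\bigoplus_s\mathbb R^{2N_s}/T_s .$$

If $\iota v=0$, then $Rv=0$. Also $v$ is an affine function of $p$ on each $G_s$, so every $\Omega_sv=0$. Thus $\ker\iota\subset\mathcal N$. By part 2 of Proposition 7, $\dim\mathcal N$ is the dimension of the source of $\iota$ minus that of its target. So $\iota$ is onto and $\ker\iota=\mathcal N$.

Each $H_{p_s}$ annihilates $T_s$, and the form $H_p$ is the pullback of $\bigoplus_sH_{p_s}$ under $\iota$. This proves (4). Since $\ker H_p=\mathcal N=\ker\iota$, each $H_{p_s}$ is nondegenerate modulo $T_s$.

It remains to show that every balanced set $A$ is a union of parts. The vectors $\Omega_{A\cap E_s}p$ are orthogonal to the spaces $T_s$ and sum to zero. Since $\iota$ is onto, they all vanish. So we may assume $A\subset E_s$.

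The identity $\Omega(1_A\dot\omega)p+\Omega_A\dot p=0$ holds on the tangent space of the stratum of $Z_A$. It also holds on $\mathcal N\times0$, since $\mathcal N=\ker\iota$. These two spaces span $\mathcal T$, because $\lambda$ has rank $M$ on the stratum. So the identity holds on $\mathcal T$.

Taking $\dot\omega=0$ gives $\Omega_AK=0$. Pairing the identity with $f\in K$ then shows that $1_A\partial x\,\partial f$ and $1_A\partial y\,\partial f$ are orthogonal to $Q^\perp$. By (2), $1_AQ\subset Q$. So $A$ is empty or equal to $E_s$. ∎

### D. Proof of the main theorem

We use three known results.

- **(F1)** [13] The rank $r_2(G')$ is the minimum of $\sum_s(2|V(E_s)|-3)$ over all partitions of the edges of $G'$ into nonempty sets $E_s$.
- **(F2)** (Rado's theorem; see [14].) For $s\in J$, let $\theta_s$ be a generic element of a space $\mathcal F_s$ of linear forms on a real vector space. The common kernel of the $\theta_s$ has dimension $\max_{J'\subset J}(\dim Y_{J'}-|J\setminus J'|)$, where $Y_{J'}$ is the common kernel of the spaces $\mathcal F_s$ with $s\in J'$.
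- **(F3)** [13], [14] Intersect nonzero subspaces $\mathcal F_1,\dots,\mathcal F_m$ with a generic linear hyperplane. The intersections span a space of dimension $\min\sum_j\big(\dim\sum_{s\in A_j}\mathcal F_s-1\big)$, where the minimum is over all partitions $\{A_j\}$ of $\{1,\dots,m\}$.

For any proper partition $\pi$ and any partition $\{E_s\}$ of $E$, define

$$\operatorname{val}=2N-4\kappa(\pi)-\sum_s(2N_s-3),$$

where $N_s$ is the number of classes met by $E_s$. By (F1), the maximum of $\operatorname{val}$ is $3+\mu(G)$. Part 1 of Theorem 4 therefore follows from Propositions 3 and 7. The final assertions follow from parts 1 and 2 and from Lemma 1.

To prove part 2, fix $\pi$ and $E_1,\dots,E_m$ that maximize $\operatorname{val}$. Each $E_s$ is connected in $G/\pi$, since otherwise splitting it would raise $\operatorname{val}$ by $3$. Let $V_s$ be the set of classes met by $E_s$, and let $F$ be as before. We construct equilibria in which each class occupies one point and each $E_s$ lies on a line.

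**Parameters.** For each $s$, choose two objects:

- a function $q_s$ on $V_s$, taken modulo constants;
- a circulation $\sigma_s\in\mathbb R^{E_s}$, meaning that $\langle\sigma_s,\partial g\rangle=0$ for all $g\in F$.

Together they have $(N_s-1)+(|E_s|-N_s+1)=|E_s|$ free parameters, so $(q,\sigma)$ ranges over a space of dimension $M$. Take $(q,\sigma)$ generic, and put $\omega_e=(\sigma_s)_e/(\partial q_s)_e$ for $e\in E_s$.

Let $I$ be the connected bipartite graph that joins each index $s$ to the classes in $V_s$. Its cycle space $\mathcal C$ consists of the families $z=(z_s)$, with $z_s\in\mathbb R^{V_s}$, that sum to zero at every node of $I$. Its dimension is $\sum_sN_s-(N-\kappa)-m+1$. On $Y=\mathcal C\oplus\mathbb R^V/F$, define the linear forms

$$\theta_s(z,c)=\langle q_s,z_s\rangle+\langle\sigma_s,\partial c\rangle ,$$

and let

$$X=\Big\{t\in\mathbb R^m:\sum_st_s\theta_s=0\Big\}.$$

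Let $t\in X$. The vanishing of $\sum_s t_s\theta_s$ on $\mathcal C$ means that there is $f_t\in F$, unique up to a constant, with $\partial f_t=t_s\,\partial q_s$ on each $E_s$. Its vanishing on $\mathbb R^V/F$ means that $\Omega f_t=\sum_st_s\,\partial^\top\sigma_s=0$.

So for $\xi,\eta\in X$, the configuration $p=(f_\xi,f_\eta)$ satisfies $\Omega p=0$. Its edge lengths are

$$d_e=(\xi_s^2+\eta_s^2)^{1/2}\,|(\partial q_s)_e|,\qquad e\in E_s .$$

**Independence of the $m$ scale factors.** For $A\subset\{1,\dots,m\}$, let $Y(A)\subset Y$ be the subspace on which $\theta_s$ vanishes for every $s\notin A$ and every choice of $(q_s,\sigma_s)$. The maximality of $\operatorname{val}$ enters through the next lemma, which is proved in the Appendix.

**Lemma 9.** *If $A\neq\emptyset$, then $2\dim Y(A)\le|A|-1$.*

Let $A\ne\emptyset$. By (F2) and Lemma 9, the common kernel of the forms $\theta_s$ with $s\notin A$ has dimension

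$$\max_{A'\supset A}\big(\dim Y(A')-|A'\setminus A|\big)\le\frac{|A|-1}2 .$$

Now $X^\perp$ is the image of $(\theta_1,\dots,\theta_m)$. So its vectors supported in $A$ form a space of dimension at most $(|A|-1)/2$. Hence the projection of $X$ to $\mathbb R^A$ has dimension $\operatorname{rk}(A)$ satisfying

$$2\operatorname{rk}(A)-1\ge|A| . \tag{9}$$

Let $a_s\in X^*$ be the $s$th coordinate function. Apply (F3) in $X^*\oplus X^*$ to the planes $\mathbb Ra_s\oplus\mathbb Ra_s$ and the hyperplane $\{(\alpha,\beta):\alpha(\eta)=\beta(\xi)\}$, with $\xi,\eta\in X$ generic. The intersections are spanned by the vectors $(\xi_sa_s,\eta_sa_s)$. By (9), these $m$ vectors are independent. Thus the map

$$X\times X\to\mathbb R^m,\qquad(\xi,\eta)\mapsto(\xi_s^2+\eta_s^2)_s \tag{10}$$

is a submersion at some point, and none of its components vanishes there.

**The equilibria.** Multiply each pair $(q_s,\sigma_s)$ by $(\xi_s^2+\eta_s^2)^{1/2}$. This rescales the coordinates of $X$, so that (10) takes the value $(1,\dots,1)$ at that point. Next multiply all the $\sigma_s$ by one small positive constant, which leaves $X$ unchanged.

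The rank of $(\theta_1,\dots,\theta_m)$ is still maximal, so $X$ varies smoothly with $(q,\sigma)$ nearby. By the implicit function theorem, for all nearby $(q,\sigma)$ the solutions of $\xi_s^2+\eta_s^2=1$ contain a manifold of dimension $2\dim X-m$. Adding translations, we obtain a manifold of configurations with $\Omega p=0$ and $d_e=|(\partial q_s)_e|$. Its dimension is

$$2\dim X-m+2\ \ge\ 2(m-\dim\mathcal C-\kappa)-m+2=\operatorname{val}=3+\mu(G).$$

These configurations are equilibria for the targets $\bar d$ defined by

$$d_e\,u_e(d_e,\bar d_e)=\operatorname{sign}\big((\partial q_s)_e\big)\,(\sigma_s)_e .$$

These equations are solvable, with $\bar d$ close to $d$, because $\sigma$ is small.

Finally, the map $(q,\sigma)\mapsto\bar d$ is a local diffeomorphism. Indeed, a vector in the kernel of its derivative satisfies $(\dot\sigma_s)_e=\gamma_e(\partial\dot q_s)_e$, where $\gamma_e=\partial(d\,u_e)/\partial d$ is positive near $d=\bar d$. Since $\langle\dot\sigma_s,\partial\dot q_s\rangle=0$, this vector is zero. So the targets obtained fill an open set, and Theorem 4 is proved. ∎

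### E. Stable orbits in any dimension

**Lemma 10.** *Let $(p,\omega)$ be regular. Suppose that, for some symmetric $\Gamma$, the matrix $\Omega+R^\top\Gamma R$ is positive semidefinite with kernel $\mathcal N$. Then $\dim\mathcal N\le DN-r_D(G)$.*

*Proof.* Near $(p,\omega)$ in $Z$, the space $\mathcal N$ has constant dimension and lies in the kernel of $\Omega+R^\top\Gamma R$. So the hypothesis persists at nearby pairs. Moving to one at which the rank of $R$ is locally maximal, we may assume that this rank is locally constant on $Z$.

The projection of $\mathcal T$ to the $p$-coordinates is $S=(\Omega\ker R)^\perp$. It has dimension $DN-\dim\ker R+\dim\mathcal N$. If $v\in S\cap\ker R$, then $v^\top(\Omega+R^\top\Gamma R)v=0$, so $v\in\mathcal N$. Hence $S+\ker R=\mathbb R^{DN}$.

The triples $(p',\omega',v)$ with $(p',\omega')\in Z$ near $(p,\omega)$ and $R(p')v=0$ form a manifold. On it define $\Psi_\pm=p'\pm v$. Since $\ell(p'+v)-\ell(p'-v)=2R(p')v$, we have

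$$\ell\circ\Psi_+=\ell\circ\Psi_-. \tag{11}$$

At $(p,\omega,0)$, the map $\Psi_-$ is a submersion, and $(\Psi_+,\Psi_-)$ has rank $\dim S+\dim\ker R=DN+\dim\mathcal N$. Neither rank drops nearby. As $\Psi_-$ is open there, we can choose a nearby point at which $R(\Psi_-)$ has the maximal rank $r_D(G)$.

At this point, $d\Psi_-(\ker d\Psi_+)$ has dimension at least $\dim\mathcal N$. By (11), it lies in $\ker R(\Psi_-)$, which has dimension $DN-r_D(G)$. ∎

*Proof of Theorem 6.* Take $\bar d$ generic in each of the dimensions $1,\dots,D$. Part 1 follows from Proposition 3 and Lemma 10.

For part 2, consider a connected manifold of equilibria that contains a stable point. By Proposition 3, the signature of the Hessian is constant on it. Choose a point $p$ on it whose affine span has the largest dimension $D'$. If $D'=D$, the orbit of $p$ has dimension $\binom{D+1}2$, and part 1 shows that it is nondegenerate.

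Suppose $D'<D$. Every $f\in K$, used as a velocity in a fixed direction normal to the span, belongs to $\mathcal N$ and so is tangent to the manifold. By the maximality of $D'$, the function $f$ is affine in $p$. Hence $\dim K=D'+1$.

The matrix $H_p$ is the direct sum of the Hessian in $\mathbb R^{D'}$ and $D-D'$ copies of $\Omega$. A graph rigid in $\mathbb R^D$ is also rigid in $\mathbb R^{D'}$, so the previous case applies to the first block. Therefore

$$n_0(H_p)=\binom{D'+1}2+(D-D')(D'+1),$$

which is the dimension of the orbit. In both cases the orbit is open and closed in the manifold, so the two are equal.

For part 3, Lemma 1 and Proposition 3 show that, modulo translations, there are finitely many critical manifolds. A precompact trajectory of a Morse-Bott gradient flow converges exponentially to one equilibrium. By the center-stable manifold theorem [17], the initial conditions whose limit has $n_->0$ form a null set. ∎

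### F. Realizable targets on redundant graphs

When $G$ has redundant edges, the realizable targets form a null set. Generic gains restore the main conclusions.

**Proposition 11.** *Let $G$ be rigid in $\mathbb R^D$ and assume C0. Take the laws $k_eu_e$ and the targets $\bar d_e=d_e(\bar p)$. Then Theorem 6, and for $D=2$ part 1 of Theorem 4, hold for almost all $(\bar p,k)\in P_G\times\mathbb R_+^E$.*

*Proof.* At an equilibrium $p$, let $J$ be the set of edges with $d_e=\bar d_e$. Choose a maximal subset $J_0\subset J$ whose rows in the generic rigidity matrix are independent. Delete $J\setminus J_0$ from $G$ to obtain a rigid graph $G_0$ with rigidity matrix $R_0$. There are finitely many possible pairs $(J,J_0)$, so we may fix one.

For almost all $\bar p$, the lengths $(\bar d_e)_{e\in J_0}$ are part of a local coordinate system at $\bar p$, and they form a regular value of the length map of $J_0$. So at and near $p$, the rows of $J_0$ are independent and span the rows of $J$.

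Given the remaining coordinates of $\bar p$ and the gains on $J$, the other parameters are $C^1$ functions of the data $(\ell,\omega)$ of $G_0$:

$$\bar d_e=d_e\quad(e\in J_0),\qquad k_e=\omega_e/u_e(d_e,\bar d_e)\quad(e\notin J).$$

Apply the Sard argument of Section II-B to this map in place of $\tau$, carrying the given parameters along as extra coordinates. Discard also the lower-dimensional sets on which $\omega|_{J_0}$ vanishes without vanishing identically on $\Lambda$. For almost all $(\bar p,k)$, the pair $(p,\omega)$ is then regular for $G_0$, the parameter map is a local diffeomorphism, and $\dot\omega|_{J_0}=0$ on $\mathcal T$.

We can write $H_p=\Omega+R_0^\top\Gamma'R_0$, where $\Gamma'$ is the direct sum of the diagonal block of $\Gamma$ on $E\setminus J$ and a positive definite block on $J_0$. If $H_pv=0$, then $(v,\Gamma'R_0v)\in\mathcal T$. This forces $R_0v$ to vanish on $J_0$. So $(R_0v,\Gamma'R_0v)$ is annihilated by the derivative of the parameter map, and $R_0v=0$. Thus $\ker H_p=\mathcal N$.

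The nearby $p'\in K^D$ with the same $G_0$-lengths as $p$ have the same $G$-lengths. They are therefore equilibria, and $\Phi$ is Morse-Bott.

Lemma 10, applied to $G_0$, gives part 1 of Theorem 6. Parts 2 and 3 follow once we know that every stable $p$ spans $\mathbb R^D$. If it does not, then $\Omega$ is a diagonal block of $H_p$, so

$$\sum_e\omega_e\big(\ell_e(\bar p)-\ell_e(p)\big)=\tfrac12\bar p^\top\Omega\bar p\ge0 .$$

Every term with $\omega_e\ne0$ is negative, so $J=E$. Then $R(p)$ has rank $DN-\binom{D+1}2$, which is impossible for a configuration that does not span.

For $D=2$, apply Proposition 7 to $G_0$. The partition $\pi$ is proper for $G$, because $p\in P_G$. The rows of $J_0$ span those of $J$ near $p$, so $r_2(G_0/\pi)=r_2(G/\pi)$. Hence $n_0(H_p)\le3+\mu(G)$. ∎

## IV. Conclusions

In the plane, the formation potential generically has only nondegenerate critical orbits exactly when the graph satisfies condition (3). Rigid graphs can violate this condition, even at realizable distances. For almost all targets, their degenerate equilibria are saddles at which non-adjacent agents coincide. The equilibria without such coincidences split into balanced pieces whose indices add. In every dimension, the stable orbits of a rigid graph are generically nondegenerate.

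We have not classified the generically Morse graphs for $D\ge3$. For a general graph that violates (3), we have not shown that the open set in Theorem 4 contains realizable targets. Nor do our results decide whether a given formation has a stable undesired equilibrium.

## Appendix

### A. Proof of Lemma 8

We follow the transform argument of [12]. Call a vector with no zero entry a *unit*. We claim that for each unit $a\in S$ there are a unital subalgebra $\mathcal A\subset\mathbb R^A$ and a subspace $B$ such that

$$aT\subset B\subset ST,\qquad\mathcal AB\subset B,\qquad\dim B+\dim\mathcal A\ge\dim S+\dim T .$$

Replacing $S$ by $a^{-1}S$, we may assume $a=1$. We argue by induction on $\dim S$. If $ST\subset T$, take $B=T$ and let $\mathcal A$ be the algebra generated by $S$. Otherwise, since units span $T$, there is a unit $b\in T$ with $bS\not\subset T$. Put

$$S'=S\cap b^{-1}T,\qquad T'=T+bS .$$

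Then $1\in S'$, $\dim S'<\dim S$, $S'T'\subset ST$, and $\dim S'+\dim T'=\dim S+\dim T$. The claim for $(S',T')$ gives the claim for $(S,T)$.

Unital subalgebras of $\mathbb R^A$ correspond to partitions of $A$, so there are finitely many. Hence one algebra $\mathcal A$ serves for a set of units that spans $S$. The corresponding spaces $B$ add up to $ST$, so $\mathcal A\,ST\subset ST$. The hypothesis forces $\dim\mathcal A=1$, and the lemma follows. ∎

### B. Proof of Lemma 9

We have $Y(A)=\mathcal C(A)\oplus C(A)/F$, where

$$\mathcal C(A)=\{z\in\mathcal C:z_s=0\text{ for all }s\notin A\},$$

$$C(A)=\{c\in\mathbb R^V:\text{for each }s\notin A\text{ there is }g\in F\text{ with }\partial c=\partial g\text{ on }E_s\}.$$

We compare our maximizer with a competitor in which the parts in $A$ are merged and the partition $\pi$ is refined.

**Merging.** Split $A$ into connected groups $A_1,\dots,A_a$, where two indices are linked if their parts meet a common class. Let $\bar N_j$ be the number of classes met by the group $A_j$. Then

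$$\dim\mathcal C(A)=\sum_{s\in A}N_s-\sum_j\bar N_j-|A|+a .$$

Merging each group into one part changes $\operatorname{val}$ by

$$\Delta=\sum_{s\in A}(2N_s-3)-\sum_j(2\bar N_j-3)=2\dim\mathcal C(A)-|A|+a . \tag{12}$$

By maximality, $\Delta\le0$. So $2\dim\mathcal C(A)\le|A|$ for every $A$.

**Two forests.** Consider the generic forms $z\mapsto\langle q_s,z_s\rangle$ on $\mathcal C$. By (F2) and the last inequality, the forms with $s\notin A$ have a common kernel of dimension at most $|A|/2$, for every $A$. In particular, all the forms together span $\mathcal C^*$.

By Edmonds' theorem [15], a matroid has two disjoint bases if deleting any set $A$ lowers its rank by at most $|A|/2$. So there are disjoint index sets $I_1$ and $I_2$, each giving a basis of $\mathcal C^*$. Expand the two determinants multilinearly in the $q_s$. We obtain classes $v_s\in V_s$ such that, for $j=1,2$, the coordinates $z_s(v_s)$ with $s\in I_j$ form a basis of $\mathcal C^*$. Equivalently, deleting the edges $(s,v_s)$ with $s\in I_j$ from $I$ leaves a forest.

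**Refining.** Take a generic $c\in C(A)$, and refine $\pi$ to $\pi'$ by splitting each class according to the values of $c$. Every element of $C(A)$ is constant on the classes of $\pi'$. Put $\gamma=|\pi'|-|\pi|$.

Fix $s\notin A$, and choose $g\in F$ with $\partial c=\partial g$ on $E_s$. Since $E_s$ is connected in $G/\pi$, the function $g$ is unique on $V_s$ up to a constant. Give each endpoint $i$ of an edge of $E_s$ the *label* $(c-g)(i)$, and let $b_s$ be the number of labels. The two endpoints of an edge have the same label. Two labeled vertices in one class of $\pi$ lie in one class of $\pi'$ exactly when their labels agree.

Let $N_s'$ be the number of $\pi'$-classes met by $E_s$. These classes are the edges of a connected bipartite graph whose nodes are the $b_s$ labels and the $N_s$ classes in $V_s$. Its cycle space $B_s\subset\mathbb R^{\pi'}$ consists of the vectors on these $\pi'$-classes that sum to zero over each label and over each $\pi$-class. Its dimension is

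$$\beta_s=N_s'-N_s-b_s+1 .$$

Splitting $E_s$ into $b_s$ parts according to the labels replaces the term $2N_s-3$ of $\operatorname{val}$ by $2N_s'-3b_s$. This is an increase of $2\beta_s-(b_s-1)$.

By the genericity of $c$, each element of $C(A)$ is, on the $\pi'$-classes met by $E_s$, a function of the $\pi$-class plus a function of the label. It is therefore orthogonal to $B_s$. With $B=\sum_{s\notin A}B_s$, we obtain

$$\dim C(A)/F\le\gamma-\dim B . \tag{13}$$

**The cost of splitting.** We claim that

$$\sum_{s\notin A}\big(2\beta_s-(b_s-1)\big)\le2\dim B . \tag{14}$$

Let $\mathcal S$ be the space of families $(w_s)_{s\notin A}$ with $w_s\in B_s$ and $\sum_sw_s=0$. Its dimension is $\sum_s\beta_s-\dim B$.

For a nonzero family in $\mathcal S$, mark the edge $(s,v)$ of $I$ if $w_s$ is nonzero somewhere inside the class $v$. No class is incident to exactly one marked edge, because $\sum_sw_s=0$. No index $s$ is incident to exactly one, because $w_s$ sums to zero over each label. So the marked edges contain a cycle. For each $j$, they therefore include an edge $(s,v_s)$ with $s\in I_j\setminus A$.

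Thus a family in $\mathcal S$ is determined by the restrictions of $w_s$ to $v_s$, for $s\in I_j\setminus A$. Each restriction has at most $b_s$ entries, and they sum to zero. Hence

$$\dim\mathcal S\le\sum_{s\in I_j\setminus A}(b_s-1),\qquad j=1,2 .$$

Since $I_1$ and $I_2$ are disjoint, adding these two bounds proves (14).

**Comparison.** Take the proper partition $\pi'$, split each part outside $A$ by its labels, and merge each group $A_j$. The number $\kappa$ falls by $\gamma$. The groups meet disjoint sets of $\pi$-classes, so together they meet at most $\sum_j\bar N_j+\gamma$ classes of $\pi'$. By (12), (13) and (14), the value of $\operatorname{val}$ increases by at least

$$4\gamma+\Delta-2\gamma-2\dim B\ \ge\ \Delta+2\dim C(A)/F=2\dim Y(A)-|A|+a .$$

By maximality this quantity is at most $0$. Since $a\ge1$, the lemma follows. ∎
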